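\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\title{Decoding from 1-Bit Compressive Sampling when the\\ Design and Noise Distributions Are Unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of an $s$-sparse $x^*\in\mathbb{R}^n$ from $m$ bits $y=\eta\odot\sign(\Psi x^*+\epsilon)$, where $\epsilon$ is noise and $\eta$ flips signs at random. Huang, Jiao, Lu and Zhu bounded the error of $\ell_1$-regularized least squares by a multiple of $\sqrt{s\log n/m}$ when the rows of $\Psi$ and the noise are Gaussian. For other designs least squares can be inconsistent. We show that the rate needs neither Gaussian assumption. A polynomial-time decoder attains the optimal error $\mathcal{O}(\sqrt{s\log(en/s)/m})$ without knowing the law of the rows or the law of the noise. The entries of a row may be dependent and need only two moments. The noise may be asymmetric, heavy-tailed or atomic. Beyond the moments we assume only an identifiability condition and a margin condition, both of which follow from simple bounds on one- and two-dimensional densities. Earlier guarantees for unknown non-elliptical designs and unknown noise contain a term that does not vanish as $m$ grows, or decay no faster than $m^{-1/3}$. The decoder repeatedly fits the bits by a step function with a bounded number of measurements per step and moves along the least squares residual.
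\end{abstract}

\section{Introduction}
In 1-bit compressive sensing (1-bit CS) only the sign of each linear measurement is kept \cite{BB}. Least squares can decode such data without a model for the errors, because with Gaussian rows the correlation between a row and its bit identifies the signal. That identity is a special property of the design. This paper asks whether the same accuracy is available when neither the design nor the noise follows a known law.

\subsection{Previous work}
Huang, Jiao, Lu and Zhu \cite{HJLZ} take rows from $\mathcal{N}(\mathbf 0,\Sigma)$ with $\Sigma$ unknown and noise from $\mathcal{N}(0,\sigma^2)$, and keep each sign with probability $q\neq1/2$. Scale $\Sigma$ to have largest eigenvalue one, let $\kappa$ be its condition number, and let $\|x^*\|_\Sigma=1$. Their main result, Theorem 3.1, bounds the error of a suitably rescaled $\ell_1$-regularized least squares solution by
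\begin{equation}\label{old}
C\kappa^3\Big(\frac{1+\sigma}{|2q-1|}+\|x^*\|_1\Big)\sqrt{\frac{s\log n}{m}}
\end{equation}
with probability $1-\mathcal{O}(n^{-2})$. For Gaussian rows the order $\sqrt{s\log(en/s)/m}$ is known for general nonlinearities \cite{PV}, and faster rates are known when the noise is small \cite{MM}. Results for other designs use elliptical symmetry \cite{GMW}, a known density \cite{YBL} or a designed dither \cite{DM}, or else they lose consistency \cite{ALPV,GW} or the exponent $1/2$ \cite{DSBR}. Section \ref{compare} gives details.

\subsection{1-bit CS setting}
We observe the rows $\psi_i\in\mathbb{R}^n$, $n\ge2$, and the bits
\begin{equation}\label{model}
y_i=\eta_i\sign(\psi_i^\top x^*+\epsilon_i),\qquad i=1,\dots,m .
\end{equation}
The triples $(\psi_i,\epsilon_i,\eta_i)$ are independent copies of $(\psi,\epsilon,\eta)$, whose three components are independent, and $\PP[\eta=1]=1-\PP[\eta=-1]=q\ne1/2$. We normalize $\|x^*\|_2=1$ and assume $\|x^*\|_0\le s\le n$.

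Put $Z=\psi^\top x^*+\epsilon$. For a unit vector $x$, let $\theta(x)$ be the sine of its angle with $x^*$, and let $P_x$ be the orthogonal projection onto the span of $x$ and $x^*$. Three conditions replace the Gaussian assumptions.

\begin{itemize}
\item[(C1)] \emph{Moments.} $\E[(\psi)_k^2]\le1$ for every coordinate $k$.
\item[(C2)] \emph{Identifiability.} There are $A\ge1$, $\nu\ge0$ and $\alpha\in(0,1]$ such that for every unit $x$, with $K=\{\|P_x\psi\|_2\le A,\ |\epsilon|\le\nu\}$,
\[
\mathcal{G}(x):=2\,\E\min\big\{\E[Z_+\one_K\mid\psi^\top x,\epsilon],\ \E[Z_-\one_K\mid\psi^\top x,\epsilon]\big\}\ \ge\ \alpha\,\theta(x)^2 .
\]
\item[(C3)] \emph{Margin.} There is $B\ge1$ such that $\PP[|Z|\le t]\le B\alpha t$ for all $t>0$.
\end{itemize}

Condition (C2) says that a wrong projection $\psi^\top x$ does not determine the sign of $Z$, even when the noise is revealed. If it holds for some $\nu$, it holds for $\nu=A$, since values $|\epsilon|>A$ contribute nothing. Some condition of this kind is needed: if $\psi$ is uniform on $\{\pm1\}^2$ and $\epsilon=0$, all directions $(1,t)$ with $|t|<1$ produce the same bits.

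We also let $L\in[1,\infty]$ be any number such that
\begin{equation}\label{slab}
\E[(\psi)_k^2\one\{|\psi^\top x|\le t\}]\le Lt\quad\text{for all $k$, all unit $x$ and all $t>0$}.
\end{equation}
This is not a further assumption, as $L=\infty$ is allowed. The role of the constant $c$ in \cite{HJLZ} is played here by
\[
c=|2q-1|\,\alpha .
\]
Negating $x^*$, $\epsilon$ and $\eta$ together leaves the data unchanged almost surely. We therefore measure error by $d(x,x')=\min\{\|x-x'\|_2,\|x+x'\|_2\}$, and in all proofs we assume that $\mu:=2q-1$ is positive.

\subsection{Contributions}
(1) Under (C1)--(C3) we decode with error of order $c^{-1}\sqrt{s\log(en/s)/m}$. This covers $m<n$, and also $m>n$ on taking $s=n$. The conditions allow dependent heavy-tailed entries, and designs in which most rows come from an arbitrary law with bounded second moments.
\begin{quote}\emph{The rate of Gaussian least squares is attainable without Gaussian rows and without knowing the law of the rows or of the noise.}\end{quote}

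(2) The decoder runs in polynomial time from the initial point $\mathbf 0$. It needs no consistent estimate of the link between $\psi^\top x^*$ and $y$, which is how it avoids the nonparametric rate $m^{-1/3}$.
\begin{quote}\emph{Centering the bits within thin slabs removes the bias of least squares, even when each slab holds only a bounded number of rows.}\end{quote}

(3) If $L<\infty$ and the noise is small, the same theorem improves continuously to the order $s\log(en/s)/m$.

\subsection{Notation and organization}
We write $a_\pm=\max\{\pm a,0\}$, $\sign(0)=1$ and $\|x\|_\Sigma^2=x^\top\Sigma x$. The letter $C$ denotes absolute constants. A \emph{planar marginal} of $\psi$ is the law of its orthogonal projection onto a two-dimensional subspace containing $x^*$.

Section 2 introduces the statistic behind the decoder. Section 3 states the error bound and compares it with earlier results. Section 4 describes the algorithm, Section 5 verifies the conditions in examples, and Section 6 concludes. The proofs are in the appendices.

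\section{Least squares within slabs}
Plain least squares fails for very regular designs. Let $\psi$ be uniform on $[-1,1]^2$, $\epsilon=0$, $q=1$, and $x^*\propto(1,t)$ with $0<t<1$. Then $\E[y\psi]=(\frac12-\frac{t^2}{6},\frac t3)$ and the covariance is a multiple of the identity. For $t=1/2$, least squares converges to the direction $(1,4/11)$.

To correct this, fix a unit vector $x$ and numbers $h,W>0$, and divide $[-W,W]$ into the cells $I_j=[jh,(j+1)h)\cap[-W,W]$. Take a batch of $b$ measurements. Let $\bar y_j$ be the average bit among those with $\psi_i^\top x\in I_j$, which is the least squares fit by a step function of $\psi^\top x$. Correlate the residual with the rows:
\begin{equation}\label{g}
g(x)=\frac1b\sum_j\ \sum_{i:\ \psi_i^\top x\in I_j}(y_i-\bar y_j)\,\psi_i .
\end{equation}

\begin{lemma}\label{key}
Assume (C1)--(C3) and $q>1/2$. Put $G=\E g(x)$, $D=\langle G,x^*\rangle$ and $v=\min\{1,LW\}$. Then $D\ge0$, and:
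\begin{itemize}
\item[(i)] $|\langle G,x\rangle|\le2h\sqrt{BcD}$;
\item[(ii)] $\E[g(x)_k^2]\le4v(\sqrt{BcD}+1/b)$ for every $k$;
\item[(iii)] if $h\le\theta(x)$, $W\ge2\nu+2A\theta(x)$ and $bh\ge36A^2/\alpha$, then $D\ge c\,\theta(x)^2/2$.
\end{itemize}
\end{lemma}
\begin{proof} See Appendix \ref{A}. \end{proof}

By (i) and (iii), $G$ is nearly orthogonal to $x$ and positively correlated with $x^*$. We do not assume that $G$ depends continuously on $x$. Part (ii) takes the place of smoothness, since it bounds the size of $g$ in terms of the progress $D$ that $g$ provides.

\begin{remark}
Moving along the residual of a one-dimensional fit is the idea of the Isotron \cite{KS}. Comparing neighbouring observations to cancel an unknown function is the differencing idea from semiparametric regression \cite{Yat,HP}. Our statistic combines the two, and Lemma \ref{key} needs no regularity of the link or of the conditional law of $\psi$ given $\psi^\top x$.
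\end{remark}

\section{Sparse decoding with unknown distributions}
\subsection{Nonasymptotic error bound}
\begin{theorem}\label{main}
Assume (C1)--(C3), and let $\delta,\xi\in(0,1)$. If
\begin{equation}\label{m}
m\ \ge\ C\,\frac{A^2B}{c^2}\cdot\frac{\min\{1,L(\nu+A\delta)\}}{\delta^2}\cdot s\log\frac{en}{s\xi},
\end{equation}
then Algorithm 2 runs in time polynomial in $m$ and $n$ and returns an $s$-sparse $\hat x$ with $d(\hat x,x^*)\le\delta$ with probability at least $1-\xi$. In particular, taking $L=\infty$ and the smallest admissible $\delta$, or $\hat x=\mathbf 0$ if there is none,
\begin{equation}\label{rate}
d(\hat x,x^*)\ \le\ C\,\frac{A\sqrt B}{c}\sqrt{\frac{s\log(en/(s\xi))}{m}} .
\end{equation}
\end{theorem}
\begin{proof} See Appendix \ref{D}. \end{proof}

The algorithm uses $s$ and the constants in the conditions, and nothing else about the distributions. Section \ref{select} removes the need to know $c$. The next statement has hypotheses that are easy to check.

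\begin{corollary}\label{concrete}
Suppose $\E\psi\psi^\top\preceq I$ and that one of the following holds for some $M\ge1$.
\begin{itemize}
\item[(a)] The planar marginals of $\psi$ have densities at most $M$. The noise has a density that is at most $M$ everywhere and at least $1/M$ on $[-2,2]$.
\item[(b)] The planar marginals have densities at least $1/M$ on the centered disc of radius $1/M$, and $\psi^\top x^*$ has a density at most $M$. The noise has any law with $\PP[|\epsilon|\le1/(16M)]\ge1/M$.
\end{itemize}
Then, with probability at least $1-\xi$,
\[
d(\hat x,x^*)\le\frac{CM^C}{|2q-1|}\sqrt{\frac{s\log(en/(s\xi))}{m}} .
\]
\end{corollary}

The model of \cite{HJLZ} is a special case of the theorem, for every noise level.

\begin{corollary}\label{gauss}
Let $\psi\sim\mathcal{N}(\mathbf 0,\Sigma)$, where $\Sigma$ has eigenvalues in $[1/\kappa,1]$. Put $\chi=\|x^*\|_\Sigma$, and let $\epsilon\sim\mathcal{N}(0,\chi^2\sigma^2)$ with $\sigma\ge0$. The conclusion of Theorem \ref{main} holds when
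\[
m\ge C\,\frac{\kappa^3\chi^2(1+\sigma)^2}{(2q-1)^2}\cdot\frac{\min\{1,\sqrt\kappa\,(\sigma+\delta)\}}{\delta^2}\cdot s\log\frac{en}{s\xi}.
\]
\end{corollary}
\begin{proof} Both corollaries are proved in Appendix \ref{E}. \end{proof}

\begin{remark}
The target in \eqref{old} is $x^*/\chi$ in our normalization. With $\xi=n^{-2}$, Corollary \ref{gauss} gives
\[
d(\hat x/\chi,x^*/\chi)\le C\kappa^{3/2}\,\frac{1+\sigma}{|2q-1|}\sqrt{\frac{s\log n}{m}} .
\]
This has a smaller power of $\kappa$ than \eqref{old} and no term $\|x^*\|_1$, which can be of order $\sqrt s$. We have not optimized the power of $\kappa$.
\end{remark}

\begin{remark}
For fixed $A$, $B$ and $\xi$, the order of \eqref{rate} cannot be improved. The case $\Sigma=I$, $q=1$, $\sigma\ge1$ has $c\asymp1/\sigma$, and there the standard lower bound $\sigma\sqrt{s\log(n/s)/m}$ applies even to unquantized measurements \cite{RWY,PVY}.
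\end{remark}

\begin{remark}\label{sim}
The proof uses \eqref{model} only through $|y|\le1$ and the form of $\E[y\mid\psi]$ up to an additive constant. Every nondecreasing right-continuous link with values in $[-1,1]$ equals a constant plus $u\mapsto\mu\E\sign(u+\epsilon)$, for some $\mu\le1$ and some law of $\epsilon$. Theorem \ref{main} thus holds for monotone single-index models with bounded responses. This includes asymmetric sign flips and unknown multi-bit quantizers.
\end{remark}

\subsection{Comparison with related works}\label{compare}
Least squares and other linear decoders rely on the identity of Brillinger \cite{Bri}. They attain the order in \eqref{rate} for Gaussian rows \cite{PV,PVY}, and in the noiseless standard Gaussian case this order also holds uniformly over signals \cite{ABC}. The identity extends to elliptical rows, including heavy-tailed ones \cite{GMW}. For independent non-Gaussian entries, the bounds of \cite{ALPV} and \cite{GW} contain an additive term, governed by $\|x^*\|_\infty$ or by a discrepancy from the Gaussian law, that does not decrease with $m$. The example in Section 2 shows that this bias is real.

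The bias can be removed with extra knowledge or control. Yang, Balasubramanian and Liu \cite{YBL} use the score function of the design. Dirksen and Mendelson \cite{DM} treat general subgaussian and heavy-tailed rows, but add a uniform dither before quantization. Likelihood methods use the law of the noise. Theorem \ref{main} needs none of these.

The closest work with both laws unknown concerns monotone single-index models. Dai, Song, Barber and Raskutti \cite{DSBR} analyze a sparse Isotron-type iteration for general designs and Lipschitz links. They estimate the index at the rate $m^{-1/3}$, up to logarithms. Zarifis, Wang, Diakonikolas and Diakonikolas \cite{ZWDD} treat dense signals, light tails and Lipschitz links in an agnostic model, also at a rate slower than $m^{-1/2}$. Their alignment sharpness is similar in spirit to (C2). The rate $m^{-1/2}$ is known asymptotically in fixed dimension under smoothness assumptions, for rank and score estimators defined by nonconvex problems \cite{She,BGH}. To our knowledge, Theorem \ref{main} is the first polynomial-time guarantee of order $\sqrt{s\log(en/s)/m}$ for an unknown link and an unknown non-elliptical design with dependent entries.

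Sparse halfspaces with label noise are learned in \cite{ZSA,ZL} under light-tailed designs. Those results assume that the best classifier is $\sign(\psi^\top x^*)$, which in \eqref{model} requires noise of median zero. For standard Gaussian rows and Gaussian noise with $\sigma\le1$, Matsumoto and Mazumdar \cite{MM} need $s(\sigma+\delta)/\delta^2$ measurements up to logarithms. Corollary \ref{gauss} contains that order, with sign flips and with no factor $\log(1/\delta)$.

\section{Slab descent algorithm}
\subsection{One stage}
Let $\mathcal{P}$ be the set of probability distributions $p$ on the $2n$ vectors $\pm e_1,\dots,\pm e_n$ whose mean $\bar p$ satisfies $\|\bar p\|_2\le(2s)^{-1/2}$. With $p^0$ the uniform distribution, define
\begin{equation}\label{Phi}
\Phi(z)=\max_{p\in\mathcal{P}}\ \{\langle z,\bar p\rangle-\KL(p\|p^0)\},
\end{equation}
and let $p_z$ be the maximizer. Put $\Lambda=\log(1+n/s)$. For $r\in(0,1]$ and $\tau\ge1$ set
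\begin{gather*}
\rho=\frac r{18},\qquad h=\frac{\rho}{70\sqrt B},\qquad W=2\nu+6Ar,\qquad v=\min\{1,LW\},\qquad R=\sqrt{8s}\,r,\\
\zeta=\frac h{6vR},\qquad b=\Big\lceil\frac{36A^2}{ch}\Big\rceil,\qquad N=\Big\lceil\frac{2\cdot10^6\,vs(\tau+\Lambda)}{ch}\Big\rceil .
\end{gather*}
The map $\mathrm{clip}$ projects each coordinate onto $[-1/2,1/2]$.

\medskip\noindent\textbf{Algorithm 1:} $\mathrm{stage}(x^0,r,\tau)$.
\begin{enumerate}
\item Make two runs, with centers $x^c=x^0$ and $x^c=-x^0$. In each, start from $z_0=\mathbf 0$ and repeat the following for $t=0,\dots,N-1$.
\begin{enumerate}
\item Set $x_t=x^c+R\,\bar p_{z_t}$ and $\bar x_t=x_t/\|x_t\|_2$, with $\bar x_t=e_1$ if $x_t=\mathbf 0$.
\item Compute $g_t=g(\bar x_t)$ by \eqref{g} from $b$ unused measurements.
\item Set $z_{t+1}=z_t+\mathrm{clip}(\zeta g_t)$.
\end{enumerate}
\item Keep the run with the smaller value of $\Phi(z_N)$.
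\item Among its vectors $\bar x_t$, choose $\bar x$ such that $\sin\angle(\bar x,\bar x_t)\le2\rho$ for more than $N/2$ values of $t$. If there is none, take $\bar x=\bar x_0$.
\item Return $\bar x$ with all but its $s$ largest entries in magnitude set to zero.
\end{enumerate}

The two runs are needed because $x^0$ approximates $x^*$ only up to sign. In Step 2, a small value of $\Phi(z_N)$ certifies a run whichever sign its center has.

\begin{lemma}\label{stage}
Assume (C1)--(C3). Let $x^0$ be $s$-sparse with $\|x^0\|_2\le1$ and $d(x^0,x^*)\le r$. The output $x^1$ of Algorithm 1 is $s$-sparse with $\|x^1\|_2\le1$, and $d(x^1,x^*)\le r/2$ with probability at least $1-2e^{-\tau}$. This remains true if $b$ and $N$ are increased.
\end{lemma}
\begin{proof} See Appendix \ref{C}. \end{proof}

\begin{remark}
Several ingredients are standard. Step 1 is a constrained exponentiated gradient method \cite{KW} with truncated gradients, as in \cite{NNTJ}. Restarts with shrinking radii come from \cite{ANW}, and their combination with hard thresholding and a shrinking band from \cite{ZSA}.
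\end{remark}

\subsection{Continuation and parameter selection}\label{select}
\noindent\textbf{Algorithm 2.} Put $J=\lceil\log_2(1/\delta)\rceil$ and $x^0=\mathbf 0$. For $j=0,\dots,J-1$ compute
\[
x^{j+1}=\mathrm{stage}\big(x^j,\,2^{-j},\,\tau_j\big),\qquad \tau_j=\log(4/\xi)+J-1-j .
\]
Return $\hat x=x^J$.

\medskip
The constant $c$ contains the flip probability and the noise level. It can be selected by Lepski's method \cite{Lep}. Replace $\xi$ by $\xi'=\xi/\lceil\log_2m\rceil$. For $1\le J\le\lceil\log_2m\rceil$, let $c_J$ be the value of $c$ that gives equality in \eqref{m} at $\delta=2^{-J}$. This value increases with $J$. Whenever $c_J\le1$, run Algorithm 2 on the full data with $c_J$ in place of $c$, and call the output $\hat x_J$. Put $\hat x_0=\mathbf 0$. Select the largest $J$ such that
\[
d(\hat x_J,\hat x_{J'})\le2^{1-J'}\quad\text{for all }J'\le J .
\]
Let $J^*$ be the largest index with $c_J\le c$, or zero if there is none. Understating $c$ only increases $b$ and $N$, so all runs with $J\le J^*$ succeed with probability at least $1-\xi$. On that event $J^*$ passes the test, and the selected vector is within $3\cdot2^{-J^*}$ of $x^*$. Its error is therefore at most $6\delta$ for every $\delta$ that satisfies \eqref{m} with $\xi'$. With $\nu=A$ and $L=\infty$, the only model inputs left are $s$, $A$ and $B$.

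\section{Examples}
Condition (C3) holds with $B=\max\{1,2M/\alpha\}$ if either $\epsilon$ or $\psi^\top x^*$ has a density at most $M$. For (C2), it is enough that the design be spread out near the origin, or that the noise be spread out and the design have an absolutely continuous part.

\begin{proposition}\label{ex}
\begin{itemize}
\item[(a)] Suppose that every planar marginal dominates a measure of mass at least $\gamma$, supported in the centered disc of radius $A\ge1$, with density at most $M$. Suppose that the law of $\epsilon$ dominates $\ell$ times Lebesgue measure on $[-A,A]$. Then, with $\nu=A$,
\[
\mathcal{G}(x)\ge\frac{\ell\gamma^3}{48M^2A^2}\,\theta(x)^2 .
\]
\item[(b)] Suppose that every planar marginal dominates $\ell$ times Lebesgue measure on the centered disc of radius $2a$. Then, with $A=\max\{1,2a\}$ and any $\nu\le a/8$,
\[
\mathcal{G}(x)\ge\frac{\ell a^3}{16}\,\PP[|\epsilon|\le\nu]\,\theta(x)^2 .
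\]
\item[(c)] If (C2) holds for a law of $\psi$, it holds with $\gamma\alpha$ in place of $\alpha$ for every mixture that gives this law weight $\gamma$.
\end{itemize}
\end{proposition}
\begin{proof} See Appendix \ref{E}. \end{proof}

Part (a) covers any random vector with bounded second moment matrix, discrete or not, after a small independent Gaussian perturbation. It also covers centered independent entries with bounded variances and densities at most $M$, whose planar marginals have densities at most $CM^2$ \cite{RV}.

The hypothesis in (b) is one of those used in \cite{DKTZ,ZL}, without the accompanying tail bound. It covers multivariate $t$ laws with more than two degrees of freedom. It also covers isotropic log-concave laws: their planar marginals have densities bounded below by an absolute constant on the disc of radius $1/9$, and their one-dimensional marginals have densities at most one \cite{LV}.

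By (c), if the noise has a bounded density, all but a fixed fraction of the rows may come from an arbitrary law satisfying (C1).

\section{Conclusions}
The order $\sqrt{s\log(en/s)/m}$ for 1-bit CS with noise and sign flips is attainable in polynomial time under second moments, identifiability and a margin condition, with both distributions unknown. Our guarantee is for a fixed signal, and the numerical constants are far from practical. We have not carried out experiments. It would be useful to obtain a bound that is uniform over signals, to adapt to $s$, and to decide whether efficient decoding requires (C3).

\appendix
\section{Proof of Lemma \ref{key}}\label{A}
Write $U=\psi^\top x^*$, $u=\psi^\top x$ and $f(a)=\mu\E\sign(a+\epsilon)$. Then $\E[y\mid\psi]=f(U)$, the function $f$ is nondecreasing, and $|f|\le1$. Let $\pi_j=\PP[u\in I_j]$, ignore cells with $\pi_j=0$, and let a subscript $j$ denote conditioning on $u\in I_j$. Let $N_j$ be the number of rows of the batch in cell $j$.

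Given the cell memberships, the measurements in a cell are independent with the conditional law. Unbiasedness of the sample covariance gives
\begin{equation}\label{G}
G=\sum_j\omega_j\Cov_j(f(U),\psi),\qquad\omega_j=\frac{\E(N_j-1)_+}{b},\qquad(\pi_j-1/b)_+\le\omega_j\le\pi_j .
\end{equation}
Let $U'$ be a conditionally independent copy of $U$, and put $\Delta f=f(U)-f(U')$. Then
\[
D=\tfrac12\sum_j\omega_j\E_j[\Delta f\,(U-U')]\ge0 .
\]
Define $S=\frac12\sum_j\omega_j\E_j|\Delta f|$. For $t>0$, the cases $|U-U'|>t$ and $|U-U'|\le t$ together give
\[
|\Delta f|\le\Delta f\,(U-U')/t+f(U+t)-f(U-t).
\]
By (C3), $\E[f(U+t)-f(U-t)]\le2\mu\PP[|Z|\le t]\le2Bct$. Hence $S\le D/t+Bct$ for all $t>0$, so
\begin{equation}\label{S}
S\le2\sqrt{BcD}.
\end{equation}

\emph{Part (i).} Two values of $u$ in one cell differ by at most $h$. Thus $|\langle G,x\rangle|\le hS$, and \eqref{S} applies.

\emph{Part (ii).} By (C1) and \eqref{slab}, $\sum_j\pi_j\Var_j((\psi)_k)\le v$. Also $\Var_j(f(U))=\frac12\E_j(\Delta f)^2\le\E_j|\Delta f|$. The Cauchy--Schwarz inequality in \eqref{G} yields
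\[
G_k^2\le2Sv\le4v\sqrt{BcD}.
\]
For the variance we use the Efron--Stein inequality \cite{BLM}: a function $F$ of independent variables satisfies $\Var F\le\sum_i\E(F-F_i)^2$ whenever $F_i$ does not depend on the $i$th variable. Take $F=b\,g(x)_k$, and let $F_i$ be the same sum computed without measurement $i$.

Suppose that row $i$ lies in cell $j$ together with $N'\ge1$ other rows, whose averages are $\bar y'$ and $\bar\psi'$. Then
\[
F-F_i=\frac{N'}{N'+1}(y_i-\bar y')(\psi_i-\bar\psi')_k .
\]
In all other cases $F=F_i$. Given the memberships, the second moment of this expression is at most
\[
4\Big(\frac{N'}{N'+1}\Big)^2\Big(1+\frac1{N'}\Big)\Var_j((\psi)_k)\le4\Var_j((\psi)_k).
\]
Therefore $\Var(g(x)_k)\le4v/b$, which proves (ii).

\emph{Part (iii).} Write $\theta=\theta(x)$ and $x^*=\lambda x+\theta x^\perp$, where $x^\perp$ is a unit vector orthogonal to $x$ and $\lambda^2+\theta^2=1$. With $w=\psi^\top x^\perp$ we have $U=\lambda u+\theta w$. On $K$ we have $|u|,|w|\le A$. For real $e$ define
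\[
\Gamma_j(e)=2\cdot\one\{|e|\le\nu\}\,\min_\pm\E_j\big[(U+e)_\pm\one\{\|P_x\psi\|_2\le A\}\big].
\]
Every integrable $X$ satisfies $\Cov(X,\sign X)\ge\E|X|-|\E X|=2\min_\pm\E X_\pm$. Apply this to $X=U+e$ in each cell and integrate over the law of $\epsilon$, which is independent of $\psi$. With \eqref{G} this gives
\begin{equation}\label{Dlow}
D\ge\mu\,\E\sum_j\pi_j\Gamma_j(\epsilon)-\frac\mu b\,\E\sum_j\Gamma_j(\epsilon).
\end{equation}

Consider the first sum. On $K\cap\{|u|>W\}$ we have $2A\theta<|u|\le A$, so $\theta<1/2$ and $|\lambda|>1/2$. Then $|\lambda u|>\nu+A\theta\ge|\epsilon+\theta w|$, and $Z$ has the sign of $\lambda u$. Values $|u|>W$ therefore contribute nothing to $\mathcal{G}(x)$. Within each cell, a minimum of two integrals is at least the integral of the minimum. Hence
\[
\E\sum_j\pi_j\Gamma_j(\epsilon)\ge\mathcal{G}(x)\ge\alpha\theta^2 .
\]

For the second sum fix $e$. If $\Gamma_j(e)\ne0$, the affine function $\lambda u+\theta w+e$ takes both signs on the rectangle $(I_j\cap[-A,A])\times[-A,A]$, and so vanishes somewhere on it. Its oscillation there is at most $h+2A\theta\le3A\theta$, which gives $\Gamma_j(e)\le3A\theta$. Moreover, $I_j$ meets the interval
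\[
\{u:\ |u|\le A,\ |\lambda u+e|\le A\theta\}.
\]
This interval has length at most $4A\theta$, because $\max\{|\lambda|,\theta\}\ge1/2$. At most $4A\theta/h+2\le6A\theta/h$ cells meet it. Thus
\[
\frac1b\sum_j\Gamma_j(e)\le\frac{18A^2\theta^2}{bh}\le\frac{\alpha\theta^2}{2},
\]
and \eqref{Dlow} gives $D\ge\mu\alpha\theta^2/2$. \qed

\section{Preliminaries}
\begin{lemma}\label{pot}
The function \eqref{Phi} satisfies $\Phi\ge0$ and $\Phi(\mathbf 0)=0$. For all $z,z'\in\mathbb{R}^n$,
\begin{equation}\label{inc}
\langle z',\bar p_z\rangle\le\Phi(z+z')-\Phi(z)\le\log\E_{a\sim p_z}e^{\langle z',a\rangle}.
\end{equation}
If $\|w\|_1\le1$ and $\|w\|_2\le(2s)^{-1/2}$, then
\begin{equation}\label{dual}
|\langle z,w\rangle|\le\Phi(z)+\Lambda .
\end{equation}
\end{lemma}
\begin{proof}
The first claims hold because $p^0\in\mathcal{P}$ and $\KL\ge0$. The left side of \eqref{inc} follows by using $p_z$ as a competitor at $z+z'$.

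For the right side, let $p^z(a)\propto e^{\langle z,a\rangle}$. The objective in \eqref{Phi} equals a constant minus $\KL(p\|p^z)$. Csisz\'ar's inequality \cite{Csi} states that the minimizer $p_z$ of this divergence over a convex set satisfies $\KL(p\|p^z)\ge\KL(p\|p_z)+\KL(p_z\|p^z)$ for all $p$ in the set. So for $p\in\mathcal{P}$,
\[
\langle z+z',\bar p\rangle-\KL(p\|p^0)\le\Phi(z)+\langle z',\bar p\rangle-\KL(p\|p_z)\le\Phi(z)+\log\E_{a\sim p_z}e^{\langle z',a\rangle},
\]
where the last step is Jensen's inequality.

For \eqref{dual} take $p(\pm e_k)=(w_k)_\pm+(1-\|w\|_1)/(2n)$. Then $\bar p=w$, so $p\in\mathcal{P}$. By Jensen's inequality,
\[
\KL(p\|p^0)\le\log\Big(2n\sum_ap(a)^2\Big)=\log\big(2n\|w\|_2^2+1-\|w\|_1^2\big)\le\Lambda .
\]
The same argument applies to $-w$.
\end{proof}

\section{Proof of Lemma \ref{stage}}\label{C}
Sparsity and the norm bound are immediate from Step 4. For each run choose $\varsigma\in\{\pm1\}$ with $\|\varsigma x^*-x^c\|_2\le r$, in such a way that at least one run has $\varsigma=1$.

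\emph{Step 1: a supermartingale.} Fix a run and put $w=(\varsigma x^*-x^c)/R$. This vector is $2s$-sparse and $\|2w\|_2\le(2s)^{-1/2}$. Hence $\|w\|_1\le1/2$, and \eqref{dual} gives
\begin{equation}\label{half}
|\langle z,w\rangle|\le\tfrac12(\Phi(z)+\Lambda).
\end{equation}
Since $\|x_t-x^c\|_2\le2r$, we have $\|x_t\|_2\le3$ and $\theta(\bar x_t)\le\|x_t-\varsigma x^*\|_2\le3r$.

Let $\E_t$ denote expectation given everything before batch $t$. Put
\[
G_t=\E_tg_t,\qquad D_t=\langle G_t,x^*\rangle,\qquad M_t=\max_k\E_t[(g_t)_k^2],\qquad\tilde g_t=\mathrm{clip}(\zeta g_t),
\]
and define $V_t=\varsigma(\Phi(z_t)-\langle z_t,w\rangle)$, so that $V_0=0$. We claim that
\[
e^{V_{t+1}-V_t}\le\E_{a\sim p_{z_t}}\exp(\varsigma\langle\tilde g_t,a-w\rangle).
\]
For $\varsigma=1$ this is the right side of \eqref{inc}. For $\varsigma=-1$ it follows from the left side and Jensen's inequality.

As $\|a-w\|_1\le3/2$, the exponent has absolute value at most $3/4$ and conditional second moment at most $\frac94\zeta^2M_t$. Clipping changes a number $\beta$ by $(|\beta|-1/2)_+\le\beta^2/2$. Replacing $\tilde g_t$ by $\zeta g_t$ therefore changes the conditional mean of the exponent by at most $\frac34\zeta^2M_t$. Now use $e^\beta\le1+\beta+\beta^2$ for $|\beta|\le1$, together with $\bar p_{z_t}-w=(x_t-\varsigma x^*)/R$, to obtain
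\begin{equation}\label{drift}
\E_te^{V_{t+1}-V_t}\le\exp\Big(-\frac\zeta R\big[D_t-|\langle G_t,x_t\rangle|-3\zeta RM_t\big]\Big).
\end{equation}
By Lemma \ref{key}(i), (ii) and $\zeta R=h/(6v)$,
\[
|\langle G_t,x_t\rangle|+3\zeta RM_t\le8h\sqrt{BcD_t}+\frac{2h}b\le\frac{D_t}2+32Bch^2+\frac{ch^2}{18}.
\]
The bracket in \eqref{drift} is thus at least $D_t/2-33Bch^2$. Put
\[
Q=\frac{\zeta}{2R}\sum_{t<N}D_t,\qquad\Xi=\frac{33Bch^2N\zeta}{R}.
\]
Iterating \eqref{drift} gives $\E e^{V_N+Q-\Xi}\le1$. By Markov's inequality, with probability at least $1-2e^{-\tau}$ both runs satisfy
\begin{equation}\label{event}
V_N+Q\le\tau+\Xi .
\end{equation}
We work on this event.

\emph{Step 2: the selected run.} Let $T=\tau+\Xi+\Lambda/2$. By \eqref{half} and \eqref{event},
\[
\tfrac12\Phi(z_N)+Q\le T\quad\text{if }\varsigma=1,\qquad\qquad Q\le T+\tfrac32\Phi(z_N)\quad\text{if }\varsigma=-1 .
\]
Since $Q\ge0$, a run with $\varsigma=1$ has $\Phi(z_N)\le2T$. The selected run therefore also has $\Phi(z_N)\le2T$, and so $Q\le4T$ whatever its sign. Using $R/\zeta=48vsr^2/h$ and the choices of $N$ and $h$, we get
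\[
\frac1N\sum_{t<N}D_t\le\frac{8R(\tau+\Lambda)}{\zeta N}+264Bch^2\le\Big(\frac{384\cdot324}{2\cdot10^6}+\frac{264}{4900}\Big)c\rho^2\le\frac{c\rho^2}{8}.
\]

\emph{Step 3: the output.} Suppose $\theta(\bar x_t)\ge\rho$. The hypotheses of Lemma \ref{key}(iii) then hold, because $h\le\rho$, $\theta(\bar x_t)\le3r$ and $c\le\alpha$. Hence $D_t\ge c\rho^2/2$. By Step 2 this happens for at most $N/4$ values of $t$. Call the remaining iterates good.

The sine of the angle is a metric on lines, since it is the operator norm distance between the orthogonal projections onto them. Every good iterate therefore qualifies in Step 3 of the algorithm. Every qualifying $\bar x$ is within $2\rho$ of some good iterate, so $\theta(\bar x)\le3\rho$ and $d(\bar x,x^*)\le3\sqrt2\rho$. Finally, $x^1$ is a nearest $s$-sparse vector to $\bar x$, so
\[
d(x^1,x^*)\le2\,d(\bar x,x^*)\le9\rho=r/2 .\qquad\qed
\]

\emph{Inexact optimization.} The proof has room for numerical error in \eqref{Phi}. Suppose that a feasible approximate maximizer is used, which changes $x_t$ by at most $ch^2/2$ in $\ell_1$ norm. Lemma \ref{key} applies at the point actually used, and $\|G_t\|_\infty\le1$ by \eqref{G}. The bracket in \eqref{drift} then loses at most $ch^2/2$, which the constant $33$ absorbs. An error of $1/4$ in each value $\Phi(z_N)$ adds at most $3/4$ to the bound on $Q$. This is absorbed where $\Lambda/2$ was replaced by $\Lambda\ge\log2$.

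\section{Proof of Theorem \ref{main}}\label{D}
Initially $d(\mathbf 0,x^*)=1$, and each stage uses fresh measurements. By Lemma \ref{stage} and induction, $d(x^J,x^*)\le2^{-J}\le\delta$, except with probability at most
\[
\sum_{j<J}2e^{-\tau_j}\le\frac\xi2\sum_{i\ge0}e^{-i}<\xi .
\]

It remains to count measurements. Let $v_j$ be the value of $v$ in stage $j$. Since $c\le1$ and $v\ge h$, the numbers rounded up in the definitions of $b$ and $N$ are at least one. Stage $j$ therefore uses
\[
2Nb\le C\,\frac{A^2B}{c^2}\,4^jv_j\,s(\tau_j+\Lambda)
\]
measurements. With $i=J-1-j$ we have $v_j\le2^iv_{J-1}$, so the total is at most
\[
C\,\frac{A^2B}{c^2}\,4^{J-1}v_{J-1}\,s\sum_{i\ge0}2^{-i}\big(\log(4/\xi)+\Lambda+i\big).
\]
Because $\delta<2^{-(J-1)}\le2\delta$, this is bounded by the right side of \eqref{m}.

There are at most $m$ iterations in all. Each solves the convex problem \eqref{Phi} in $2n$ variables. The accuracy required in Appendix \ref{C} is inverse polynomial in $m$ and $n$, since $1/(ch)\le b\le m$. The objective is strongly concave in the $\ell_1$ norm, so accuracy in its value gives accuracy in the maximizer. The running time is therefore polynomial. \qed

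\section{Proofs of Proposition \ref{ex} and the corollaries}\label{E}
\begin{proof}[Proof of Proposition \ref{ex}]
Assume $\theta=\theta(x)>0$ and use the coordinates $(u,w)$ of Appendix \ref{A}. Given $\epsilon=e$, the contribution to $\mathcal{G}(x)$ is twice the total mass of the minimum of the two measures $\E[(U+e)_\pm\one_K;\,u\in\cdot\,]$. This quantity is positively homogeneous and monotone in the law of $(u,w)$, which proves (c). It also shows that if this law dominates a density $\varphi$ supported in the disc of radius $A$, then
\begin{equation}\label{dom}
\mathcal{G}(x)\ge2\,\E\Big[\one\{|\epsilon|\le\nu\}\int\min_\pm\Big\{\int(\lambda u+\theta w+\epsilon)_\pm\,\varphi(u,w)\,dw\Big\}\,du\Big].
\end{equation}

(a) For a random variable $X$ with $|X|\le A$,
\[
\int_{-A}^A2\min_\pm\E(X+e)_\pm\,de=\int_{\mathbb{R}}\big(\E|X+e|-|\E X+e|\big)\,de=\Var X .
\]
Let $\varphi_1(u)=\int\varphi(u,w)\,dw$. Apply the identity to $X=\lambda u+\theta w$, with $u$ fixed and $w$ drawn from the density $\varphi(u,\cdot)/\varphi_1(u)$. A variable with density at most $M'$ has variance at least $1/(12M'^2)$. Hence \eqref{dom} and H\"older's inequality give
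\[
\mathcal{G}(x)\ge\frac{\ell\theta^2}{12M^2}\int_{-A}^A\varphi_1(u)^3\,du\ge\frac{\ell\gamma^3\theta^2}{48M^2A^2}.
\]

(b) Take $\varphi=\ell$ on $[-a,a]^2$ and fix $|e|\le a/8$. If $|u|\le a$ and $|\lambda u+e|\le\theta a/2$, both inner integrals in \eqref{dom} are at least $\ell\theta a^2/8$. When $\theta\le1/2$, these conditions hold for all $u$ within $\theta a/2$ of $-e/\lambda$. When $\theta>1/2$, they hold for all $|u|\le a/8$. In both cases the admissible $u$ have measure at least $\theta a/4$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{concrete}]
Condition (C1) is immediate. In case (a), Markov's inequality gives each planar marginal mass at least $1/2$ in the disc of radius $2$, so Proposition \ref{ex}(a) applies with $A=2$. In case (b), Proposition \ref{ex}(b) applies with $a=1/(2M)$. In both cases $\alpha\ge1/(CM^C)$, and (C3) holds with $B=2M/\alpha$. Now use \eqref{rate}.
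\end{proof}

\begin{proof}[Proof of Corollary \ref{gauss}]
For a unit $x$ with $\theta(x)>0$ put $u'=\psi^\top x/\|x\|_\Sigma$. We can write $\psi^\top x^*=\chi(\lambda'u'+\theta'w')$, where $u',w'$ are independent standard normal variables, $\lambda'^2+\theta'^2=1$, and
\[
\chi\theta'=\min_t\|x^*-tx\|_\Sigma\ge\theta(x)/\sqrt\kappa .
\]
Since $\Sigma\preceq I$, we also have $\|P_x\psi\|_2^2\le u'^2+w'^2$.

Take $A=2$ and $\nu=\chi\min\{\sigma,1/8\}$, so that $\PP[|\epsilon|\le\nu]\ge1/(C(1+\sigma))$. The computation in Proposition \ref{ex}(b), applied to $(u',w',\epsilon/\chi)$ with $a=1$, gives
\[
\mathcal{G}(x)\ge\frac{\chi\theta'^2}{C(1+\sigma)}\ge\alpha\,\theta(x)^2,\qquad\alpha=\frac1{C\kappa\chi(1+\sigma)}\le1 .
\]
Next, $Z\sim\mathcal{N}(0,\chi^2(1+\sigma^2))$, so (C3) holds with $B=C\kappa$. Finally, regressing $(\psi)_k$ on $u'$ shows that
\[
\E[(\psi)_k^2\one\{|\psi^\top x|\le t\}]\le\Sigma_{kk}\,\PP[|\psi^\top x|\le t]\le\sqrt\kappa\,t .
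\]
Thus $L=\sqrt\kappa$ is admissible. Substituting these values into \eqref{m} finishes the proof.
\end{proof}

\end{document}
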